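# When Has a Model Stopped Learning? Exact Regret and a Sharp Threshold for Time-Increasing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is finetuned whenever it is selected improves for a while and then levels off. Xia et al. (2024) describe the choice among such models as a rested bandit whose mean rewards rise linearly to a plateau. They give a regret bound of order $K\ln T/\Delta_{\min}^2$ against a greedy benchmark. Against the optimal policy, the known bounds for concave rising rewards contain a term of order $T^{2/3}$ on every instance.

We determine when logarithmic regret against the optimal policy is possible in this model, and we find its exact leading term. The deciding quantity is the squared distance between a reward curve and its plateau, in units of $2\sigma^2\ln T$. When it exceeds $(1+\sqrt{2/3})^2$ for every suboptimal arm, our algorithm PC-UCB has regret $O(\sum_{i\ne *}(\nu_i+\sigma^2\ln T/\Delta_i))$ over long horizons, without knowing the slopes, the converging points $\nu_i$ or the gaps $\Delta_i$. For Gaussian rewards with subpolynomial converging points and inverse gaps, a lower bound matches our explicit bound up to a factor $1+o(1)$. Below the threshold the minimax regret is polynomial in $T$, and we compute its exponent.

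## 1 Introduction

A service built on large language models may have several candidates available, each of which is finetuned on the requests that it handles. A candidate that performs poorly today could become the best after more training. To discard it safely, the service needs evidence that it is both worse than a competitor and no longer improving.

Xia et al. [16] study this problem when the mean reward of model $i$ grows linearly for $\nu_i$ pulls and then stays at $c_i$. Their algorithm TI-UCB combines linear prediction with a change detector of window size $\omega$. Their main theorem bounds its regret by
$$\sum_i \frac{4096\,c_i\ln T}{\Delta_{\min}^2}+O\big(K(\omega+\ln T)\big),$$
where $\Delta_{\min}$ is a smallest instantaneous gap. The benchmark is a greedy action sequence, the detector must be tuned to the slopes, and no lower bound is given. Other work competes with the optimal policy, but pays either a $T^{2/3}$ term [13, 14] or a price for the time the best arm needs to overtake the others [7].

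The obstacle is that a flat curve is hard to distinguish from one that climbs very slowly. Our starting observation is that a visible rise followed by a flat stretch excludes this possibility, because no line fits both parts. We measure the rise by
$$D_i=\sum_s(c_i-\mu_i(s)),\qquad H_i=\sum_s(c_i-\mu_i(s))^2,\qquad h_i=\frac{H_i}{2\sigma^2\ln T},$$
where $\mu_i(s)$ is the mean of the $s$-th pull and $\sigma$ is the noise level. Write $*$ for the optimal arm and $\Delta_i=c_*-c_i$. Our contributions are the following.

- We propose Plateau-Certifying UCB (PC-UCB) and bound its regret against the optimal policy on every instance. Suppose that all suboptimal arms have $h_i\ge h>(1+\sqrt{2/3})^2\approx3.30$ and $\Delta_i\gg D_*/T$. Then the regret is at most $1+o(1)$ times
$$\sum_{i\ne *}\left[D_i+\max_{0\le t\le1}\left\{\frac{\Delta_i\nu_i}{1-(t/h_i)^{1/3}}+(1-t)\frac{2\sigma^2\ln T}{\Delta_i}\right\}\right]$$
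(Theorem 1).
- We prove an instance-wise lower bound with the same expression, including its constant, in the subpolynomial regime (Theorem 2).
- We prove that the threshold $(1+\sqrt{2/3})^2$ cannot be lowered by any policy, and we determine the minimax exponent for every smaller $h$ (Theorem 3).

## 2 Related Work

### 2.1 Online Model Selection

Li et al. [12] use noiseless rising bandits for algorithm selection, and Cella et al. [5] identify the best model when the learning curves have a known parametric form. We work in the model of Xia et al. [16].

Song et al. [14] recently considered linear-then-flat curves through the origin. Their results specific to that class are for noiseless rewards. Their stochastic bound covers all concave curves and contains the term $K(\sigma T)^{2/3}(\ln T)^{1/3}$. Ranking arms by an optimistic cumulative reward, as we do, is an idea found in [1, 9, 14].

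### 2.2 Non-Stationary Bandits

Heidari et al. [9] show that a single arm is optimal when rewards increase with use. For concave curves, R-ed-UCB [13] has the same $T^{2/3}$ term as above, and Fiandri et al. [6] prove a worst-case lower bound of this order. For curves that never level off, Amichay and Mansour [1] obtain the minimax rate $\tilde\Theta(K^{3/5}T^{4/5})$. Their instance-dependent bound is of order $T^{2/3}$ on constant arms with constant gaps.

The Thompson sampling bounds of [7] apply to general nondecreasing curves and are logarithmic in $T$. They require forced exploration until the best arm overtakes the others, or else contain a term that can be exponential in that time. To our knowledge, neither the threshold nor the exact leading term given here was known.

Optimism over a confidence set and the notion of a consistent policy go back to [3, 11]. Our confidence sets use pairwise tests, in the spirit of Birgé [2]. The exponent in Theorem 3 has the same form as the phase diagram for variable selection under Hamming loss [4, 8, 10], since both problems balance two Gaussian testing errors with polynomially different costs.

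## 3 Problem Formulation

### 3.1 Online Model Selection

There are $K\ge2$ models, or arms, and $T\ge16$ rounds. In each round the agent selects an arm and observes its reward, and the selected model is finetuned. The $s$-th pull of arm $i$ returns
$$X_{i,s}=\mu_i(s)+\sigma\xi_{i,s}.$$
The $\xi_{i,s}$ are independent and satisfy $\mathbb E e^{\lambda\xi_{i,s}}\le e^{\lambda^2/2}$ for all real $\lambda$. For rewards in $[0,1]$ one can take $\sigma=1/2$. The agent knows $T$ and $\sigma>0$. TI-UCB also uses $T$, through its confidence level.

### 3.2 Time-Increasing Bandits

Each $\mu_i$ belongs to
$$\mathcal F=\{f:[T]\to[0,1]\ :\ f(s)=\min(as+b,c)\text{ for some }a\ge0,\ b,\ c\}.$$
We may take $a\le1$, $a+b=f(1)$ and $c=f(T)$, so $\mathcal F$ is compact. The *converging point* $\nu(f)$ is the first $s$ with $f(s)=c$. The *deficit* $D(f)=\sum_s(c-f(s))$ and the *energy* $H(f)=\sum_s(c-f(s))^2$ are both at most $\nu(f)$. A subscript $i$ refers to $\mu_i$. We set
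$$L=2\sigma^2\ln T,\qquad h_i=H_i/L.$$
For large $\nu_i$ we have $H_i\sim a_i^2\nu_i^3/3$.

Let $J(f)=c-D(f)/T$ be the average of $f$, and let arm $*$ maximize $J(\mu_i)$. With $N_i$ the total number of pulls of arm $i$, the regret is
$$R(T)=TJ(\mu_*)-\sum_i\sum_{s\le N_i}\mu_i(s).$$
Since the curves are nondecreasing, we have, as in [6, 9],
$$R(T)\ge\sum_iN_i\big(J(\mu_*)-J(\mu_i)\big)\ge0.\tag{1}$$
Thus always pulling $*$ is optimal, and upper bounds on $R(T)$ also hold against the greedy benchmark of [16]. Since $\sum_iN_i=T$, we also have
$$R(T)=\sum_{i\ne *}\sum_{s\le N_i}(c_*-\mu_i(s))-\sum_{N_*<s\le T}(c_*-\mu_*(s)).\tag{2}$$

Our algorithm has an optional *look-ahead* $V\in[T]$. The default $V=T$ uses no prior knowledge. A smaller value expresses that the best arm should converge within $V$ pulls. Define
$$J_V(f)=\frac1T\sum_{s\le T}f(\min(s,V)),\qquad \Delta_i=c_*-c_i,\qquad \delta_i=J_V(\mu_*)-c_i.$$
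We always have $\delta_i\le\Delta_i$ and $\delta_i\le J(\mu_*)-J(\mu_i)$. If $\nu_*\le V$, then $\delta_i=\Delta_i-D_*/T$.

Finally, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ denote the Euclidean inner product and norm on the first $n$ coordinates.

## 4 Proposed Method

### 4.1 PC-UCB Algorithm

Let $\eta=1/\ln T$. The set $\mathcal G$ of *checkpoints* consists of the terms not exceeding $T$ of the sequence $g_1=1$, $g_{k+1}=\lfloor(1+\eta)g_k\rfloor+1$. It has at most $1+2\ln^2T$ elements. After $n$ pulls of arm $i$, the plausible curves are
$$\mathcal C_{i,n}=\big\{f\in\mathcal F:\ \langle X_i-f,\,g-f\rangle_n\le\sigma z\|g-f\|_n\ \text{ for all }g\in\mathcal F\big\}.$$
A curve is therefore discarded when the one-sided test of it against some other curve rejects it.

> **Algorithm 1: PC-UCB**
>
> **Input:** $K,T,\sigma$, look-ahead $V$ (default $T$), and level $z\ge0$ (default $z_T=\sqrt{2\ln T}+\ln\ln T$).
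>
> **Initialize:** $U_i\leftarrow+\infty$ and $n_i\leftarrow0$ for all $i$.
>
> **For** $t=1,\dots,T$:
> 1. Pull an arm $i$ with the largest $U_i$, and set $n_i\leftarrow n_i+1$.
> 2. If $n_i\in\mathcal G$, set $U_i\leftarrow\max\{J_V(f):f\in\mathcal C_{i,n_i}\}$, with $\max\emptyset=-\infty$.

#### 4.1.1 Increase Prediction

The index $U_i$ is the best average reward predicted by a plausible curve. Its accuracy is controlled by
$$W_i=\max_{n\in\mathcal G}\ \sup_{f\in\mathcal F}\frac{|\langle\xi_i,f-\mu_i\rangle_n|}{\|f-\mu_i\|_n},\qquad 0/0:=0.$$
Although the supremum includes every possible converging point, it costs little more than a single test.

**Proposition 1.** *There is an absolute constant $C_0$ such that, with $\kappa=C_0\sqrt{\ln\ln T}$,*
$$\mathbb P(W_i>\kappa+y)\le e^{-y^2/2}\qquad\text{for all }y\ge0.$$

The proof is in Appendix A.1.

#### 4.1.2 Change Detection

PC-UCB has no windows or restarts. Convergence is detected when every curve that could still beat the best arm has left the confidence set. For an arm with $\delta_i>0$ and for $\Lambda\ge0$, define
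$$A_i(\Lambda)=\max_{0\le y\le\Lambda}\left\{\frac{\nu_i}{1-(y/H_i)^{1/3}}+\frac{\Lambda-y}{\delta_i^2}\right\}\quad\text{if }\Lambda<H_i,$$
and $A_i(\Lambda)=\infty$ otherwise. Set
$$m_i(\Lambda)=\min\left\{A_i(\Lambda),\ \ \nu_i+4\Big(\frac{V^2\Lambda}{\delta_i^2}\Big)^{1/3}+\frac{4\Lambda}{\delta_i^2},\ \ V+\frac{\Lambda}{\delta_i^2}\right\}.$$
Both functions are nondecreasing in $\Lambda$.

**Proposition 2.** *If $\delta_i>0$ and $f\in\mathcal F$ satisfies $f(V)\ge c_i+\delta_i$ and $\|f-\mu_i\|_n^2\le\Lambda$, then $n\le m_i(\Lambda)$.*

The proof is in Appendix A.2. In the formula for $A_i$, a competing curve spends a part $y$ of its error budget on following $\mu_i$ with a single line. It spends the rest on a plateau that is too high by $\delta_i$.

### 4.2 Regret Upper Bound of PC-UCB

In asymptotic statements, $T\to\infty$ with $\sigma$ fixed, and the instance may depend on $T$. Unless stated otherwise, they use $V=\lceil T^v\rceil$ for a fixed $v\in(0,1]$, and we write
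$$r=\frac{2v}3,\qquad h^\star=(1+\sqrt r)^2.$$
The default algorithm has $v=1$.

**Theorem 1.** *(a) Take any instance, any $V\in[T]$ and $z\ge0$, and any set $S$ of arms with $\delta_i>0$. Let $Y\ge0$ have tail $\mathbb P(Y>y)=e^{-y^2/2}$, and put $\Lambda=\sigma^2(z+\kappa+Y)^2$. Then PC-UCB satisfies*
$$\mathbb E R(T)\le Te^{-(z-\kappa)_+^2/2}+T\max_{i\notin S}\Delta_i+\sum_{i\ne *}D_i+\sum_{i\in S}\Delta_i\big(1+(1+\eta)\,\mathbb E\,m_i(\Lambda)\big).$$

*(b) Fix $h>h^\star$ and take $z=z_T$. If $\delta_i>0$ and $h_i\ge h$ for all $i\ne *$, then*
$$\mathbb E R(T)\le(1+o(1))R^\star,\qquad R^\star:=\sum_{i\ne *}\big(D_i+\Delta_iA_i(L)\big).$$
*The $o(1)$ is uniform over $K$ and over all such instances.*

The proof is in Appendix B.

**Remark (size of the bound).** The definition gives
$$\nu_i+\frac L{\delta_i^2}\le A_i(L)\le\frac{\nu_i}{1-h_i^{-1/3}}+\frac L{\delta_i^2}.$$
When $\delta_i\sim\Delta_i$, an arm therefore costs $O(\nu_i)$ plus the Lai–Robbins term $2\sigma^2\ln T/\Delta_i$. The $T^{2/3}$ term of [13, 14] disappears, and the optimal arm may converge much more slowly than the others.

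The default algorithm also has a guarantee without any condition on the $h_i$. Take $S=\{i:\Delta_i>\max(2D_*/T,\sqrt{KL/T})\}$ and use the second term of $m_i$. On every instance, part (a) then gives
$$\mathbb ER(T)=O\Big(\sum_i\nu_i+K(T^2L)^{1/3}+\sqrt{KTL}\Big).$$

**Remark (comparison with TI-UCB).** The detection argument in [16, Appendix A.2] needs $a_i^2\omega^3\ge(392-o(1))\ln T$ for the chosen window $\omega$. For rewards in $[0,1]$ and large $T$, the energy condition in part (b) holds once $a_i^2\nu_i^3\ge5\ln T$, and no window has to be chosen.

Our bound contains the $\nu_i$, whereas that of [16] does not, so it is not smaller on every instance. Theorem 2 shows that these terms are necessary for consistent policies under the optimal benchmark. A short look-ahead gives bounds of the type in [16], with no condition on the $h_i$. The next two statements use the third term of $m_i$ and the fact that $\mathbb E\Lambda\sim L$ for $z=z_T$.

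- Suppose the gap is at least $\Delta_{\min}>0$ whatever the pull counts, that is, $\mu_*(1)-c_i\ge\Delta_{\min}$ for $i\neq *$. With $V=1$ and $\sigma=1/2$, inequality (5) below gives $\mathbb EN_i\le(\frac12+o(1))\ln T/\Delta_{\min}^2$. Moreover $R(T)\le\sum_{i\ne *}N_i$.
- With $V=\lceil\sqrt{\ln T}\rceil$, every fixed instance with a unique highest plateau has regret at most $(1+o(1))\sum_{i\ne *}2\sigma^2\ln T/\Delta_i$.

These two statements remain true if curves may jump upward at the converging point and $\mathcal F$ is enlarged accordingly. The proof of Proposition 1 allows jumps, and the third term of $m_i$ uses only monotonicity.

## 5 Regret Lower Bounds

In this section $K$ is fixed, the $\xi_{i,s}$ are standard Gaussian, and policies may be randomized and may depend on $T$. The proofs are in Appendix C.

### 5.1 Optimality on Each Instance

Consider sequences of instances indexed by $T$, with the same optimal arm throughout. Call a sequence *admissible* if $\nu_*\le V$ and every suboptimal arm has
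$$\nu_i=T^{o(1)},\qquad\delta_i\ge T^{-o(1)},\qquad\liminf h_i>h^\star.$$
Following [11], call a policy *consistent* if $\mathbb ER(T)\le T^{o(1)}$ on every admissible sequence. PC-UCB with $z=z_T$ is consistent by Theorem 1(b).

Call a sequence *fast* if all $K$ converging points are $T^{o(1)}$, and if $1-c_*$ and all $\Delta_i$ with $i\ne *$ are at least $T^{-o(1)}$. On a fast sequence, $\delta_i\sim\Delta_i$.

**Theorem 2.** *Consider a fast sequence and a consistent policy.*

*(a) If $\liminf h_i>h^\star$ for all $K$ arms, then $\mathbb ER(T)\ge(1-o(1))R^\star$.*

*(b) If one suboptimal arm has $h_j\to h<h^\star$ and all other arms have $\liminf h_i>h^\star$, then*
$$\mathbb ER(T)\ge T^{\,r-(\sqrt h-1)_+^2-o(1)}.$$

*PC-UCB with $z=z_T$ attains the leading term in (a) and the exponent in (b).*

### 5.2 The Sharp Threshold

The next result places no restriction on the policy. For $h\ge0$, let $\mathcal M_T(h)$ be the set of instances in which $\nu_*\le V$, every arm has $h_i\ge h$, and every suboptimal arm has $\nu_i\le\ln^2T$ and $\delta_i\ge1/5$.

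**Theorem 3.** *The minimax expected regret over $\mathcal M_T(h)$ is $T^{\psi(h)+o(1)}$, where*
$$\psi(h)=\begin{cases}r,&h\le1-r,\\[2pt]1-\dfrac{(h+1-r)^2}{4h},&1-r\le h\le h^\star,\\[6pt]0,&h\ge h^\star.\end{cases}$$
*PC-UCB with $z=\sqrt{2(1-\psi(h))\ln T}$ attains this exponent.*

**Remark.** A calculation based only on Kullback–Leibler divergence would put the threshold at $h=1$, where $A_i(L)$ becomes finite. For $1<h<h^\star$, inequality (5) shows that PC-UCB with $z=z_T$ does have polylogarithmic regret on $\mathcal M_T(h)$ with probability tending to one. Nevertheless, the worst-case expected regret of every policy is polynomial. It is driven by the rare runs in which noise hides the initial rise.

## 6 Conclusion

In time-increasing bandits, the cost of discarding a model depends on how visible its initial improvement is. Above a sharp threshold, PC-UCB pays only for the rise and a logarithmic term, with the optimal constant on fast sequences. Below the threshold, polynomial regret is unavoidable in the worst case and PC-UCB attains the best exponent. The lower bounds are for Gaussian noise. Our results are statistical, and we have not studied how to compute the index efficiently.

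# Appendix

Appendix A proves the two propositions, Appendix B the upper bound, and Appendix C the lower bounds.

## A Theoretical Analysis

### A.1 Proof for Concentration Inequality

We use the following covering bound [15, Theorem 2.6.7]. Suppose the subgraphs of a function class have VC dimension at most $d_0$, and the class has envelope $F$. Then, for every probability measure $Q$ with $\|F\|_{L_2(Q)}>0$ and every $\epsilon\in(0,1)$, the class is covered by at most $C(d_0)\epsilon^{-2d_0}$ balls of radius $\epsilon\|F\|_{L_2(Q)}$ in $L_2(Q)$.

**Proof of Proposition 1.** Below, $C$ denotes absolute constants.

*Covering.* Fix $n\in\mathcal G$ and consider the unit vectors $u=\pm(f-\mu_i)/\|f-\mu_i\|_n$ in $\mathbb R^n$. Put $k=\min(\nu_i-1,n)$ and $Z=\{1,k,k+1,n\}$. The curve $\mu_i$ is affine on $[1,k]$ and on $[k+1,n]$, and the converging point of $f$ splits at most one of these intervals. Hence $[n]$ is partitioned into at most three intervals on which $u$ is affine, and each has an endpoint in $Z$.

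On $m\ge2$ consecutive integers with mean $\bar s$, the projection onto affine functions has diagonal entries
$$\frac1m+\frac{12(s-\bar s)^2}{m(m^2-1)}\le\frac4m.$$
So $u(s)^2\le4/m$ on a piece of length $m$, and this is trivial for $m=1$. The piece containing $s$ has length at least $1+\operatorname{dist}(s,Z)$. The vectors $u$ thus have the envelope
$$F(s)=\frac2{\sqrt{1+\operatorname{dist}(s,Z)}},\qquad\|F\|_n^2\le C\ln T.$$

Each subgraph is a union of at most three intersections of three half-planes, so the VC dimension is bounded by an absolute constant. Apply the covering bound with $Q$ uniform on $[n]$, and double the radii to place the centers in the class. Then pad the vectors with zeros and take the union $\mathcal U\subset\mathbb R^T$ over $n\in\mathcal G$.

For an absolute constant $d$ and all $\epsilon\in(0,1]$, the set $\mathcal U$ contains a Euclidean $\epsilon$-net of size at most $((\ln T)/\epsilon)^d$. Also $W_i=\sup_{u\in\mathcal U}\langle\xi_i,u\rangle$.

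*Chaining.* Fix $y\ge0$. For $j\ge0$, let $\epsilon_j=2^{-j}/(1+y)$, let $\mathcal U_j$ be such an $\epsilon_j$-net, and set
$$t_j^2=y^2+2\ln|\mathcal U_j|+2(j+1)\ln2.$$
For $j\ge1$, link each $u\in\mathcal U_j$ to a point $u'\in\mathcal U_{j-1}$ within distance $\epsilon_{j-1}$. By a union bound, outside an event of probability at most $\sum_j|\mathcal U_j|e^{-t_j^2/2}=e^{-y^2/2}$, we have $\langle\xi_i,u\rangle\le t_0$ on $\mathcal U_0$ and $\langle\xi_i,u-u'\rangle\le\epsilon_{j-1}t_j$ on every link of level $j$. The union of the nets is dense in $\mathcal U$, so in this case
$$W_i\le t_0+\sum_{j\ge1}\epsilon_{j-1}t_j.$$
Using $\ln(1+y)\le y$ and $y^2+2dy\le(y+d)^2$, we get $t_j\le y+C\sqrt{(j+1)\ln\ln T}$. Substituting gives $W_i\le y+C_0\sqrt{\ln\ln T}$. ∎

### A.2 Proof for Change Detection

We drop the arm index. Let $\rho(x)=\min_\ell\|\mu-\ell\|_x^2$, where $\ell$ ranges over affine functions. Then $\rho(x)=0$ for $0\le x<\nu$.

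**Lemma 1.** *For $2\le\nu\le x\le T$,*
$$H\Big(1-\frac\nu x\Big)^3\le\rho(x)\le H\Big(1-\frac{\nu-2}x\Big)^3.$$

*Proof.* Let $\phi_k(s)=(k-s)_+$. We have $c-\mu(s)=a(\tau-s)_+$ for some $\tau\in(\nu-1,\nu]$. On the integers, $c-\mu$ is therefore a nonnegative combination of $\phi_{\nu-1}$ and $\phi_\nu$. Note that $\phi_1=0$.

Let $P$ be the projection onto affine functions on $[x]$, and let $\bar s=(x+1)/2$. For $2\le j\le k\le x$, direct summation gives
$$\langle\phi_j,\phi_k\rangle_x=\frac{j(j-1)(3k-j-1)}6,\qquad\langle\phi_k,1\rangle_x=\frac{k(k-1)}2,$$
$$\langle\phi_k,s-\bar s\rangle_x=-\frac{k(k-1)(3x-2k+1)}{12}.$$
Since $\|s-\bar s\|_x^2=x(x^2-1)/12$,
$$\langle\phi_j,P\phi_k\rangle_x=j(j-1)k(k-1)\,\frac{3(x^2-1)+(3x-2j+1)(3x-2k+1)}{12x(x^2-1)}.$$
Subtracting and factoring, with $q=x-k$, we obtain
$$\frac{\langle\phi_j,(I-P)\phi_k\rangle_x}{\langle\phi_j,\phi_k\rangle_x}=\frac{q(q+1)(q+\theta)}{(x-1)x(x+1)},\qquad\theta=\frac{(3k-1)(k-j)+k+1}{3k-j-1}.\tag{3}$$
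Here $\theta\in(0,1]$ if $j=k$, and $\theta=2$ if $j=k-1$.

Put $p=x-\nu$. For $j,k\in\{\nu-1,\nu\}$, the numerator $q(q+1)(q+\theta)$ lies between $p^3$ and $(p+1)(p+2)^2$. Since $p+2\le x$, we have $(p+1)/(x-1)\le(p+2)/x$. So the ratio (3) lies between $(p/x)^3$ and $((p+2)/x)^3$.

Expand $H=\|c-\mu\|_x^2$ and $\rho(x)=\langle c-\mu,(I-P)(c-\mu)\rangle_x$ in $\phi_{\nu-1}$ and $\phi_\nu$. All coefficients are nonnegative, so a termwise comparison proves the lemma. ∎

**Proof of Proposition 2.** Let $x$ be the number of $s\le n$ with $f(s)<c+\delta$. These indices are $1,\dots,x$, we have $x<V$, and $f$ is affine on them. On the remaining indices $f-\mu\ge\delta$. Hence
$$\Lambda\ge\rho(x)+\delta^2(n-x).\tag{4}$$
This gives $n\le V+\Lambda/\delta^2$, the third bound.

For the first bound, assume $\Lambda<H$ and put $y=\rho(x)\le\Lambda$. Then $x\le\nu/(1-(y/H)^{1/3})$, by Lemma 1 if $x\ge\nu$ and trivially otherwise. Together with (4), this gives $n\le A(\Lambda)$.

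For the second bound, consider the indices $s\in[\nu,n]$, on which $\mu(s)=c$. At most $4\Lambda/\delta^2$ of them have $f(s)\ge c+\delta/2$. The others form an interval of $k$ integers. If $k\ge1$, then $f$ is affine there, with slope at least $\delta/(2V)$ because $f(V)\ge c+\delta$. Therefore
$$\Lambda\ge\frac{\delta^2}{4V^2}\cdot\frac{k(k^2-1)}{12}\ge\frac{\delta^2(k-1)^3}{48V^2}.$$
In all cases $k\le1+4(V^2\Lambda/\delta^2)^{1/3}$. The claim follows from $n\le\nu-1+k+4\Lambda/\delta^2$. ∎

## B Proof for Regret Bound

**Proof of Theorem 1(a).** Work on the event $\{W_*\le z\}$. Then $\mu_*\in\mathcal C_{*,n}$ for all $n\in\mathcal G$, so $U_*\ge J_V(\mu_*)$ in every round.

Let $i\in S$ have $N_i\ge2$, and let $n$ be the largest checkpoint not exceeding $N_i-1$. Then $N_i\le1+(1+\eta)n$. When arm $i$ was last selected, its index was at least $U_*$. So some $f\in\mathcal C_{i,n}$ satisfies
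$$f(V)\ge J_V(f)\ge J_V(\mu_*)=c_i+\delta_i.$$
Taking $g=\mu_i$ in the definition of $\mathcal C_{i,n}$ gives
$$\|\mu_i-f\|_n^2+\sigma\langle\xi_i,\mu_i-f\rangle_n\le\sigma z\|\mu_i-f\|_n.$$
Thus $\|f-\mu_i\|_n\le\sigma(z+W_i)$, and Proposition 2 yields
$$N_i\le1+(1+\eta)\,m_i\big(\sigma^2(z+W_i)^2\big)\qquad\text{on }\{W_*\le z\}.\tag{5}$$
This also holds when $N_i\le1$.

By (2), $R(T)\le\sum_{i\ne *}(D_i+\Delta_iN_i)$. The terms $\Delta_iN_i$ with $i\notin S$ sum to at most $T\max_{i\notin S}\Delta_i$, which is nonnegative because $*\notin S$. By Proposition 1, $W_i$ is stochastically dominated by $\kappa+Y$, and $\mathbb P(W_*>z)\le e^{-(z-\kappa)_+^2/2}$. Using $R(T)\le T$ on $\{W_*>z\}$ and the monotonicity of $m_i$ completes the proof. ∎

We record a continuity property. For fixed $h>1$,
$$A_i(\lambda L)/A_i(L)\to1\quad\text{as }\lambda\to1,\text{ uniformly over arms with }h_i\ge h.\tag{6}$$
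Indeed,
$$A_i(\lambda L)=\max_{0\le t\le1}\Big\{\frac{\nu_i}{1-(\lambda t/h_i)^{1/3}}+\frac{\lambda(1-t)L}{\delta_i^2}\Big\},$$
and each summand differs from its value at $\lambda=1$ by a factor that tends uniformly to one.

**Lemma 2.** *Fix $h\ge0$ and $\zeta>0$. Let $z=(\zeta+o(1))\sqrt{2\ln T}$, $\Lambda=\sigma^2(z+\kappa+Y)^2$ and $M_i=\nu_i+L/\delta_i^2$. Uniformly over arms with $\delta_i>0$ and $h_i\ge h$:*

*(i) $\mathbb E\,m_i(\Lambda)\le T^{(r-(\sqrt h-\zeta)_+^2)_++o(1)}M_i$.*

*(ii) If $\zeta=1$ and $h>h^\star$, then $\mathbb E\,m_i(\Lambda)\le(1+o(1))A_i(L)$.*

*Proof.* Fix $\beta\ge0$ and put $y_\beta=\sqrt{2\beta\ln T}$. The second term of $m_i$ gives $m_i(\Lambda)\le9V^{2/3}\max(1,\Lambda/L)M_i$. We also have $\Lambda/L\le O(1)+Y^2/\ln T$ and $\mathbb E[Y^2\mathbf 1\{Y>y\}]=(y^2+2)e^{-y^2/2}$. Consequently,
$$\mathbb E[m_i(\Lambda)\mathbf 1\{Y>y_\beta\}]=O(T^{r-\beta})M_i.\tag{7}$$
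If $\zeta+\sqrt\beta<\sqrt h$, there is a constant $h'<h$ such that $Y\le y_\beta$ implies $\Lambda\le h'L$ for large $T$. The first term of $m_i$ then gives
$$m_i(\Lambda)\le A_i(h'L)=O(M_i)\qquad\text{on }\{Y\le y_\beta\}.\tag{8}$$

For (i), if $\sqrt h\le\zeta$, use (7) with $\beta=0$. Otherwise combine (7) and (8), with $\beta$ below and arbitrarily close to $(\sqrt h-\zeta)^2$.

For (ii), choose $r<\beta<(\sqrt h-1)^2$, and recall that $M_i\le A_i(L)$. There are three ranges of $Y$.

- If $Y\le(\ln T)^{1/4}$, then $\Lambda\le(1+o(1))L$, and (6) gives $m_i(\Lambda)\le(1+o(1))A_i(L)$.
- The range $(\ln T)^{1/4}<Y\le y_\beta$ has probability $o(1)$, so it contributes $o(M_i)$ by (8).
- The range $Y>y_\beta$ contributes $o(M_i)$ by (7). ∎

**Proof of Theorem 1(b).** Apply part (a) with $S=[K]\setminus\{*\}$, together with Lemma 2(ii). The term $T\max_{i\notin S}\Delta_i$ vanishes, and $Te^{-(z_T-\kappa)^2/2}\le1$ for large $T$. The additive ones are negligible, since $A_i(L)$ and $\Delta_iA_i(L)$ are both at least $L\to\infty$. ∎

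## C Proof for Lower Bounds

Let $\Phi$ be the standard normal distribution function. We use the standard estimate $\ln\Phi(-t)\sim-t^2/2$ as $t\to\infty$.

**Lemma 3.** *Let $\mathbb P'$ be the law obtained by replacing $\mu_i$ with $f$. If $\mathbb P'(N_i\le n)\le\alpha$ for some $\alpha\in(0,1)$, then*
$$\mathbb P(N_i>n)\ge\Phi\big(\Phi^{-1}(1-\alpha)-\|f-\mu_i\|_n/\sigma\big).$$

*Proof.* Whether arm $i$ is selected an $(n+1)$-th time is determined by its first $n$ rewards, the reward sequences of the other arms, and the policy's random seed. Only the first of these components has different laws under $\mathbb P$ and $\mathbb P'$. Thus $\{N_i\le n\}$ defines a randomized test of level $\alpha$ between two Gaussian vectors with covariance $\sigma^2I$ and means at distance $\|f-\mu_i\|_n$. The Neyman–Pearson lemma gives the claim. ∎

### C.1 Above the Threshold

The next lemma shows that the cost in (4) can be attained within $\mathcal F$.

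**Lemma 4.** *Let $\mu\in\mathcal F$ have $\nu\ge3$, let $\nu-1\le x\le n\le T$, and let $c<c'\le1$. Let $\ell$ be the least-squares line for $\mu$ on $[x]$. Then $\ell$ has slope at least $6a/(x(x+1))$, the curve $f=\min(\ell,c')$ belongs to $\mathcal F$, and*
$$\|f-\mu\|_n^2\le\rho(x)+(c'-c)^2(n-x).$$

*Proof.* By summation by parts, the slope is
$$\frac6{x(x^2-1)}\sum_{k=1}^{x-1}k(x-k)\big(\mu(k+1)-\mu(k)\big).$$
All terms are nonnegative and $\mu(2)-\mu(1)=a$, which gives the first claim.

The function $e=\ell-\mu$ is convex, and it is orthogonal to affine functions on $[x]$. Suppose $e(x)<0$. By convexity, the indices in $[x]$ where $e<0$ form an interval $[k,x]$. Then $\sum_{s\le x}e(s)(s-k+\frac12)<0$, contradicting orthogonality. So $e(x)\ge0$, and symmetrically $e(1)\ge0$. In particular $\ell(1)\ge0$, so $f\in\mathcal F$.

Since $\sum_{s\le x}e(s)=0$, some $s<x$ has $e(s)\le0$. Convexity now gives $e\ge0$ on $[x,T]$. For $s>x$ we have $\mu(s)=c$, and therefore $0\le f(s)-\mu(s)\le c'-c$. On $[x]$, truncating $\ell$ at $c'\ge\mu$ cannot increase the error. Adding the two parts proves the bound. ∎

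**Proof of Theorem 2(a).** Fix $\epsilon\in(0,1)$ and set
$$\Lambda=(1-\epsilon)L,\qquad\gamma=\min\{1-c_*,\ \epsilon\min_{i\ne *}\Delta_i\}\ge T^{-o(1)}.$$
Fix $i\ne *$, let $y$ attain the maximum in $A_i(\Lambda)$, and define
$$x=\max\left\{\nu_i-1,\left\lfloor\frac{\nu_i-2}{1-(y/H_i)^{1/3}}\right\rfloor\right\},\qquad n_i=x+\left\lfloor\frac{\Lambda-y}{(\Delta_i+\gamma)^2}\right\rfloor.$$
Then $n_i=T^{o(1)}$, and $\rho(x)\le y$ by Lemma 1. Since $\nu_i\ge H_i\to\infty$ and $\delta_i\sim\Delta_i$,
$$n_i\ge(1-o(1))(1+\epsilon)^{-2}A_i(\Lambda).\tag{9}$$

Lemma 4 with $c'=c_*+\gamma$ gives $f\in\mathcal F$ with $\|f-\mu_i\|_{n_i}^2\le\Lambda$. For large $T$ we have $1\le H_i\le a_i^2\nu_i^3$, so $a_i$ and the slope of $\ell$ are at least $T^{-o(1)}$. Hence $f$ reaches $c_*+\gamma$ within $T^{o(1)}$ pulls, and $J(f)\ge c_*+\gamma/2$ for large $T$.

Replace $\mu_i$ with $f$. Arm $i$ becomes optimal, every other arm has $\delta$-gap at least $\gamma/2$, and the new sequence is admissible. Consistency and (1) give
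$$\mathbb P'(N_i\le n_i)\le\frac{\mathbb E'R(T)}{(\gamma/2)(T-n_i)}\le T^{-1+o(1)}.$$
By Lemma 3,
$$\mathbb P(N_i>n_i)\ge\Phi\big((1-\sqrt{1-\epsilon}-o(1))\sqrt{2\ln T}\big)\to1.$$

So, with probability tending to one, $N_i>n_i\ge\nu_i-1$ for all $i\ne *$. On this event,
$$R(T)\ge\sum_{i\ne *}(D_i+\Delta_in_i).$$
If $N_*\ge\nu_*$, this follows from (2). Otherwise (1) gives $R(T)\ge(T-\nu_*)\min_{i\ne *}\delta_i\ge T^{1-o(1)}$, which is larger still. Since $R(T)\ge0$ always, we may take expectations. Applying (9), and then letting $\epsilon\to0$ with (6), proves the lower bound. Theorem 1(b) shows that PC-UCB attains it. ∎

### C.2 Below the Threshold

Slowly rising alternatives are a known device in lower bounds for rising bandits [1, 6]. Here we track both testing errors.

**Lemma 5.** *Consider a fast sequence and a suboptimal arm $j$ with $h_j\to h<\infty$. Put $w=1-c_*$ and*
$$f(s)=\min\{c_j+2s/(wV),\,1\}.$$
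*Then $\nu(f)\le V$ and $J(f)\ge c_*+w/2$. Suppose that, for some $p\in[0,1)$, a policy has expected regret at most $T^{p+o(1)}$ when $\mu_j$ is replaced with $f$. Then on the original sequence*
$$\mathbb ER(T)\ge T^{\,r-(\sqrt h-\sqrt{1-p})_+^2-o(1)}.$$

*Proof.* The curve $f$ reaches $1$ within $\lceil wV/2\rceil\le V$ pulls. Comparison with an integral gives $D(f)\le wV/4$, so $J(f)\ge1-w/4\ge c_*+w/2$.

Let $n=\lfloor(wV)^{2/3}\rfloor=T^{r+o(1)}$. Then
$$\|f-\mu_j\|_n\le\|c_j-\mu_j\|_n+\|f-c_j\|_n\le\sqrt{H_j}+2.$$
By (1), $\mathbb P'(N_j\le n)\le T^{p-1+o(1)}$. Lemma 3 gives
$$\mathbb P(N_j>n)\ge\Phi\big((\sqrt{1-p}-\sqrt h-o(1))\sqrt{2\ln T}\big)\ge T^{-(\sqrt h-\sqrt{1-p})_+^2-o(1)}.$$
Finally, (1) implies $\mathbb ER(T)\ge\delta_j\,n\,\mathbb P(N_j>n)$. ∎

**Proof of Theorem 2(b).** The modified sequence in Lemma 5 is admissible, so the lemma applies with $p=0$. The matching upper bound follows from Theorem 1(a) and Lemma 2(i) with $\zeta=1$, since the exponent is continuous in $h$. ∎

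**Proof of Theorem 3.** The number $\psi=\psi(h)$ is the smallest $p\in[0,r]$ satisfying
$$p\ge r-(\sqrt h-\sqrt{1-p})_+^2.\tag{10}$$
To see this, note that the right side is nonincreasing in $p$. The two outer cases follow by substituting $p=r$ and $p=0$. In the middle case, equality reads $\sqrt{1-p}+\sqrt{r-p}=\sqrt h$, which gives $\sqrt{1-p}=(h+1-r)/(2\sqrt h)$.

*Upper bound.* Apply Theorem 1(a) with $S=[K]\setminus\{*\}$, and Lemma 2(i) with $\zeta=\sqrt{1-\psi}$. The first term is $T^{\psi+o(1)}$. On $\mathcal M_T(h)$, the quantities $D_i$ and $M_i$ are $O(\ln^2T)$ for $i\ne *$. By (10), the remaining terms are also at most $T^{\psi+o(1)}$.

*Lower bound.* Let $m=\lfloor\ln^2T\rfloor$, and consider the following instance.

- Arm 1 rises linearly from $0$ at its first pull to its plateau $1/2$ at pull $m$.
- Arm 2 has $\mu_2(s)=1/4-a(m-s)_+$, with $a\ge0$ chosen so that $H_2=hL$. Since $am=O(\sqrt{L/m})\to0$, this curve is in $\mathcal F$ for large $T$.
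- Every further arm rises linearly from $0$ to its plateau $1/4$ at pull $m$.

All arms other than arm 2 have energy of order $m\gg L$. The sequence is fast and lies in $\mathcal M_T(h)$ for large $T$.

Replace $\mu_2$ with the curve $f(s)=\min(1/4+4s/V,1)$ of Lemma 5. Its energy is of order $V\gg L$, and every other arm now has $\delta$-gap at least $1/4$. So the modified instance also lies in $\mathcal M_T(h)$.

Suppose that, for some $0\le p<\psi$, a policy had worst-case expected regret at most $T^p$ for infinitely many $T$. Lemma 5 along these values of $T$ would show that $p$ satisfies (10), a contradiction. This proves the lower bound when $\psi>0$.

When $\psi=0$, compare the original instance with the one in which arms 1 and 2 are exchanged. On one of them the first pull is suboptimal with probability at least $1/2$. By (1), the minimax regret is at least $1/10$, which completes the proof. ∎
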